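# Exact Adaptive Posterior Contraction for Transformation-Based Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-linear latent variable model (NL-LVM) generates an observation by applying an unknown function to a uniform latent variable and adding Gaussian noise. Existing posterior contraction rates for these models concern scalar data and lose a logarithmic factor. We construct a hierarchical Gaussian process (GP) prior on the function under which the posterior contracts in Hellinger distance at exactly the minimax rate $n^{-\beta/(2\beta+d)}$, for every smoothness $\beta>0$ and every dimension $d$. The prior does not depend on $n$, on $\beta$ or on the support, and it imposes neither monotonicity nor invertibility. We also show that the inverse-gamma prior on the noise scale used in earlier work limits the rate to $n^{-1/4}$ when $\beta>d/2$. The previously stated univariate theorem therefore fails for $\beta>1/2$. Once the noise prior is replaced, the rescaled GP prior of that theorem attains a better rate than the one stated.

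## 1 Introduction

A transformation-based model specifies a distribution by saying how to sample from it. We study the version
$$
Y_i=\mu(\eta_i)+\epsilon_i,\qquad \eta_i\sim U([0,1]^d),\qquad \epsilon_i\sim N(0,\sigma^2I_d), \tag{1.1}
$$
with an unknown transfer function $\mu:[0,1]^d\to\mathbb R^d$ and an unknown scale $\sigma$. With a GP prior on $\mu$, this is the NL-LVM of Kundu and Dunson (2014), a relative of the GP latent variable model of Lawrence (2005). Because $\mu$ is unconstrained, the model reduces to Gaussian regression given the latent variables.

Posterior contraction for $d=1$ was studied by Pati et al. (2011), Zhou et al. (2017) and Plummer et al. (2020). Theorem 3.2 of the last paper is our starting point. It considers a density $f_0$ supported on $[0,1]$ with $\log f_0\in C^\beta[0,1]$, a randomly rescaled GP prior on $\mu$, and an inverse-gamma prior on $\sigma$. The stated Hellinger rate is
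$$
n^{-\beta/(2\beta+1)}(\log n)^{1+\beta(2\vee q)/(2\beta+1)}, \tag{1.2}
$$
where $q\ge0$ is a parameter of the rescaling prior.

Multivariate results are available for likelihood maximization. Kwon and Chae (2024) obtain the rate $n^{-\beta/(2\beta+d)}$, up to logarithms, with neural network generators. Their densities are smooth on $\mathbb R^d$, and their sieve depends on $\beta$. Wang and Marzouk (2022) avoid the logarithm by working with monotone triangular bijections of a known cube and a known smoothness $\beta>d/2$. Exact Bayesian adaptation is known for priors placed directly on the log-density (Gao and Zhou, 2016).

This leaves the question of whether an unconstrained transfer function has any cost in rate. The difficulty is that $\mu$ may fold, and very different functions may induce the same density. A small Hellinger ball therefore does not correspond to a small ball of transfer functions, and the usual volume argument for removing logarithms does not apply.

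*A summary of our contributions.* Theorem 3.1 gives a hierarchical GP prior that attains the exact minimax rate, adaptively over all $\beta>0$, in every dimension and with unknown support. To our knowledge, no logarithm-free posterior rate over Hölder classes was available for (1.1), even for $d=1$ and known $\beta$. Theorem 3.2 keeps the rescaled GP prior, changes only the noise prior, and improves the exponent of the logarithm in (1.2). Theorem 3.3 shows that the noise prior has to change: under the original priors, (1.2) is valid for $\beta\le1/2$ and false for every $\beta>1/2$.

Section 2 describes the model and its approximation property. Section 3 contains the theorems and an outline of the argument. Complete proofs are in Appendix A, and auxiliary results are in Appendix B.

### 1.1 Notation

Let $Q=[0,1]^d$ and $\ell=\log n$. For densities $f,g$, put $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, $D(f\|g)=\int f\log(f/g)$ and $V(f\|g)=\int f\log^2(f/g)$. The $N(0,\sigma^2I_d)$ density is $\phi_\sigma$. We write $\nabla\mu$ for the Jacobian matrix, $s_{\min}$ for the smallest singular value, and $a\precsim b$ for $a\le Cb$.

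The Hölder–Zygmund space $\mathcal C^s=B^s_{\infty,\infty}$ has norm $\|\cdot\|_{(s)}$. It equals the Hölder space $C^s$ for non-integer $s$ and contains it for integer $s$.

On the torus $\mathbb T=(\mathbb R/4\mathbb Z)^d$ with its uniform probability measure, we use the orthonormal basis
$$
e_k(x)=\cos(\pi k\cdot x/2)+\sin(\pi k\cdot x/2),\qquad k\in\mathbb Z^d .
$$
The space $\mathcal T_K$ consists of the maps $\sum_{|k|_\infty\le K}\mu_ke_k$ with $\mu_k\in\mathbb R^d$. Norms of such maps are taken on $\mathbb T$ unless we say otherwise.

## 2 A multivariate transformation-based model

### 2.1 The NL-LVM model

Under (1.1), an observation has density
$$
f_{\mu,\sigma}(y)=\int_Q\phi_\sigma(y-\mu(x))\,dx .
$$
We use a product prior $\Pi=\Pi_\mu\otimes\Pi_\sigma$. The posterior given an IID sample $Y^{(n)}$ from $f_0$ is denoted by $\Pi_n(\cdot\mid Y^{(n)})$.

### 2.2 Assumptions on the true density $f_0$

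Fix a $C^\infty$ diffeomorphism $\Phi$ of $\mathbb R^d$, and let $\Omega=\Phi(Q)$. None of our priors uses $\Phi$.

**Assumption F.** The density $f_0$ vanishes outside $\Omega$, and $\log f_0\circ\Phi$ has norm at most $L$ in $\mathcal C^\beta(Q)$. The class of such densities is $\mathcal F(\beta,L)$.

Assumptions F1 and F2 of Plummer et al. (2020) imply Assumption F with $d=1$ and $\Phi$ the identity. For large enough $L$, the minimax Hellinger rate over $\mathcal F(\beta,L)$ is $n^{-\beta/(2\beta+d)}$, even when $\Phi$ is known. This follows from the result on the cube (Yang and Barron, 1999) and the invariance of $h$ under changes of variables.

### 2.3 Approximation property

Every $f_0\in\mathcal F(\beta,L)$ jumps at $\partial\Omega$. An accurate approximation thus needs very little noise, and it needs higher precision in $\mu$ on $\partial Q$ than in the interior. Set $\sigma_K=K^{-\max(1,2\beta)}$, $\delta_K=K^{-\beta}\sigma_K$ and
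$$
\mathcal U_K=\Big\{u\in C^1(Q;\mathbb R^d):\ \|u\|_\infty\le K^{-1-\beta},\ \ \|\nabla u\|_\infty\le K^{-\beta},\ \ \sup_{\partial Q}|u|\le\delta_K\Big\}.
$$

**Proposition 2.1.** *For $f_0\in\mathcal F(\beta,L)$ and all large $K$, there is $H_K\in\mathcal T_K$ with $\|H_K\|_{(1+\beta)}\precsim1$ such that*
$$
D(f_0\|f_{\mu,\sigma})+V(f_0\|f_{\mu,\sigma})\precsim K^{-2\beta}
$$
*whenever $\mu-H_K\in\mathcal U_K$ and $\sigma\in[\sigma_K,2\sigma_K]$.*

The proof is in §A.2.

## 3 Posterior inference for NL-LVM

### 3.1 Prior distributions

The first two assumptions are the $d$-dimensional forms of those in Plummer et al. (2020). We use the squared exponential kernel, as specified in Zhou et al. (2017).

**Assumption P1.** Given $A=a$, the coordinates of $\mu$ are independent centered GPs with covariance $\exp(-a^2|x-x'|^2)$. For some $p,q\ge0$, positive constants $C_i,D_i$ and all large $a$, the density of $A$ satisfies
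$$
C_1a^pe^{-D_1a^d\log^qa}\le g_A(a)\le C_2a^pe^{-D_2a^d\log^qa}.
$$

**Assumption P2.** The scale $\sigma$ has an inverse-gamma distribution.

We propose the following replacements.

**Assumption P1′.** Draw $\alpha$ from a continuous positive density on $(0,\infty)$. Given $\alpha$, draw $K\ge1$ with $\mathbb P(K=j\mid\alpha)\propto\exp\{-(1+\alpha^{-2})j^d\}$. With independent $\xi_k\sim N(0,I_d)$, set
$$
\mu=K^{-d/2}\sum_{|k|_\infty\le K}w_k(K,\alpha)^{-1/2}\,\xi_ke_k,\qquad w_k(K,\alpha)=(1+|k|^2)\Big(1+\frac{|k|^2}{K}\Big)^{2\alpha}. \tag{3.1}
$$

**Assumption P2′.** For some $b_0>0$ and all small $s$, $\Pi_\sigma[s,2s]\ge s^{b_0}$.

Given $(K,\alpha)$, the process (3.1) is a centered stationary GP. The factor $K^{-d/2}$ plays the role of the sample-size dependent scaling of Monard et al. (2021). Exponential, gamma, half-normal and half-Cauchy priors all satisfy P2′.

### 3.2 Posterior contraction results

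We say that the posterior *contracts at rate* $\epsilon_n$ if, for some constant $M$,
$$
\sup_{f_0\in\mathcal F(\beta,L)}\mathbb E_{f_0}\Pi_n\{h(f_{\mu,\sigma},f_0)>M\epsilon_n\mid Y^{(n)}\}\to0 .
$$

**Theorem 3.1.** *Under Assumptions P1′ and P2′, for all $d\ge1$, $\beta>0$, $L$ and $\Phi$, the posterior contracts at rate*
$$
\epsilon_n=n^{-\beta/(2\beta+d)} .
$$

**Theorem 3.2.** *Under Assumptions P1 and P2′, for all $d\ge1$, $\beta>0$, $L$ and $\Phi$, the posterior contracts at rate $n^{-\beta/(2\beta+d)}(\log n)^t$, where*
$$
t=\frac{\beta\kappa}{2\beta+d}+\frac12\Big(1+\frac d2-q\Big)_+,\qquad \kappa=\max\Big(1,\,q-\frac d2\Big).
$$

**Remark 3.1.** For $d=1$ and every $q\ge0$, the exponent $t$ is strictly smaller than the one in (1.2). The choice $q=1+d/2$ gives $(\log n/n)^{\beta/(2\beta+d)}$. The same choice and rate occur for heat kernel priors in Castillo et al. (2014).

**Theorem 3.3.** *Let Assumption P2 hold, together with P1 or P1′.*

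*(i) If $\beta\le d/2$, the rate of Theorem 3.1 (under P1′) or Theorem 3.2 (under P1) remains valid.*

*(ii) If $\beta>d/2$, there is $c>0$ such that*
$$
\sup_{f_0\in\mathcal F(\beta,L)}\mathbb E_{f_0}\Pi_n\{h(f_{\mu,\sigma},f_0)\le cn^{-1/4}\mid Y^{(n)}\}\to0 .
$$
*Under P1′ this bound is sharp: the posterior contracts at rate $n^{-1/4}$.*

**Remark 3.2.** Part (ii) contradicts (1.2) for every $\beta>1/2$, for instance at the uniform density on $[0,1]$. The discrepancy arises in Proposition 2.1 of Plummer et al. (2020), whose proof extends $f_0$ smoothly past the endpoints. The actual density is discontinuous there, so Gaussian convolutions cannot approximate it uniformly.

The theorems follow from Proposition 2.1, a lower bound on the approximation error at the boundary (Lemma B.6), and the next two propositions.

**Proposition 3.1.** *For large $K$, the quantity $-\log\Pi_\mu(\mu-H_K\in\mathcal U_K)$ is $O(K^d)$ under P1′ and $O(K^d\log^\kappa K)$ under P1.*

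**Proposition 3.2.** *Let $\Pi_\sigma$ be any prior on $(0,\infty)$. Suppose that $n^{c-1/2}\le\epsilon_n\le n^{-c}$ for some $c>0$, and that for all large $n$ and all $f_0\in\mathcal F(\beta,L)$,*
$$
\Pi\{D(f_0\|f_{\mu,\sigma})\le\epsilon_n^2,\ V(f_0\|f_{\mu,\sigma})\le\epsilon_n^2\}\ge e^{-n\epsilon_n^2}. \tag{3.2}
$$
*Then the posterior contracts at rate $\bar\epsilon_n$, where $\bar\epsilon_n=\epsilon_n$ under P1′ and $\bar\epsilon_n=\epsilon_n\ell^{(1+d/2-q)_+/2}$ under P1.*

The main step is Proposition 3.2 under P1′, and we outline it here. Discretizing all coefficients of $\mu$ costs entropy of order $K^d\log n$, which is too much. We divide $Q$ into $K^d$ cells and discretize only the low frequencies and the restriction of $\mu$ to a few bad cells. When $\sigma$ is small, these include the cells where $\mu$ nearly folds. Such cells are rare when $f_{\mu,\sigma}$ is close to $f_0$, because a fold compresses mass into a small volume.

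On the remaining cells, a change of latent variable turns a perturbation of $\mu$ into a reweighting of the latent distribution. The weight is holomorphic in the perturbation, regardless of how many preimages a point has. Hence $\sqrt{f_{\mu,\sigma}}$ is close to a polynomial of degree $O(1/\alpha)$ in the coefficients, for $\alpha\le1$. Its image has local entropy $O(K^d\log(2/\alpha))$. The factor $1+\alpha^{-2}$ in the prior on $K$ pays for this dependence on $\alpha$.

## 4 Conclusion

With a suitable hierarchical GP prior, the NL-LVM attains the exact minimax rate adaptively, without a shape constraint on the transfer function. The prior on the noise scale matters, since the inverse-gamma prior causes a polynomial loss when $\beta>d/2$. We have not determined whether a logarithmic factor is necessary under P1. Like the theorem we started from, our results concern densities bounded away from zero on their support.

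## A Proofs of results in the main document

### A.1 Conventions

Constants may depend on $d,\beta,L,\Phi$, the priors, and fixed exponents such as $c$ in Proposition 3.2. They do not depend on $f_0$, $n$ or $K$. We take $n$ and $K$ large, and $\xi$ denotes a standard normal vector. A map $\theta:Q\to\mathbb R^d$ is *face-preserving* if $\theta_i(x)=x_i$ whenever $x_i\in\{0,1\}$. We use the following standard facts.

**(S1) Function spaces** (Triebel, 1983; Rychkov, 1999). Let $s>0$.

- There is a linear extension operator $\mathcal E$ from $Q$ to $\mathbb T$ that is bounded on every $\mathcal C^s$.
- We have $\|u\|_{(s+1)}\asymp\|u\|_\infty+\|\nabla u\|_{(s)}$ and $\|uv\|_{(s)}\precsim\|u\|_\infty\|v\|_{(s)}+\|v\|_\infty\|u\|_{(s)}$.
- Left composition with a smooth function preserves bounded subsets of $\mathcal C^s$, and $(1-\Delta)^{-1}$ is bounded from $\mathcal C^s(\mathbb T)$ to $\mathcal C^{s+2}(\mathbb T)$.
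- A linear operator bounded on $\mathcal C^{s_0}$ and $\mathcal C^{s_1}$ is bounded on the intermediate spaces. In particular, freezing a variable or integrating in it is bounded on every $\mathcal C^s$.

**(S2) Trigonometric approximation.** The de la Vallée Poussin means $S_K$ have degree at most $K$, reproduce polynomials of degree at most $K/2$, and commute with derivatives. They are uniformly bounded on $L^\infty$ and on $\mathcal C^s$. For $0<s'<s$,
$$
\|u-S_Ku\|_\infty\precsim K^{-s}\|u\|_{(s)},\qquad \|u-S_Ku\|_{(s')}\precsim K^{s'-s}\|u\|_{(s)}.
$$
Bernstein's inequality gives $\|\nabla u\|_\infty\precsim K\|u\|_\infty$ on $\mathcal T_K$. Consequently, a trigonometric polynomial of degree $K$ in $j$ variables is bounded by twice its maximum modulus on a grid of $O(K^j)$ points.

**(S3) Gaussian measures.** A countable centered jointly Gaussian family satisfies $\mathbb P(|X_j|\le t_j\ \forall j)\ge\prod_j\mathbb P(|X_j|\le t_j)$ (Šidák, 1967). If $Z$ is centered Gaussian with reproducing kernel Hilbert space $\mathbb H$, then $\mathbb P(Z-H\in\mathcal U)\ge e^{-\|H\|_{\mathbb H}^2/2}\,\mathbb P(Z\in\mathcal U)$ for $H\in\mathbb H$ and symmetric $\mathcal U$, by the Cameron–Martin formula.

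**(S4) Tests and evidence** (Ghosal et al., 2000, §7 and Lemma 8.1). If $h(f_0,f_1)\ge r$, there is a test of $f_0$ against $\{f:h(f,f_1)<r/2\}$ with both errors at most $e^{-c_0nr^2}$, where $c_0>0$ is universal. Under (3.2), $\int\prod_i(f_{\mu,\sigma}/f_0)(Y_i)\,d\Pi\ge e^{-3n\epsilon_n^2}$ with probability at least $1-(n\epsilon_n^2)^{-1}$. Hence sets of prior mass at most $e^{-4n\epsilon_n^2}$ have vanishing expected posterior mass.

**(S5) Geometry of $\Omega$.** For $0<t\le1$, the points of $\Omega$ within distance $t$ of $\partial\Omega$ have total volume $\asymp t$. A ball of radius $t$ centered in $\Omega$ has volume $\succsim t^d$ inside $\Omega$. One centered in the closure of $\Omega^c$ has volume $\succsim t^d$ outside $\Omega$. These properties pass from $Q$ to $\Omega$ because $\Phi$ is bi-Lipschitz on bounded sets.

Joint convexity of $h^2$ and the formula for the distance between two normal laws give, as in Lemma B.1 of Plummer et al. (2020),
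$$
h(f_{\mu,\sigma},f_{\mu',\sigma'})\precsim\frac{\sup_Q|\mu-\mu'|+|\sigma-\sigma'|}{\min(\sigma,\sigma')}. \tag{A.1}
$$
The function $\sqrt{f_0}$ is Hölder of order $\min(\beta,1/2)$ on $\Omega$. With (S5), this gives $h^2(f_0,f_0(\cdot-z))\precsim|z|^{\min(2\beta,1)}$. Convexity then yields
$$
h(f_0,\phi_\sigma*f_0)\precsim\sigma^{\min(\beta,1/2)}. \tag{A.2}
$$

### A.2 Proof of Proposition 2.1

Let $p_0=(f_0\circ\Phi)|\det\nabla\Phi|$, and let $\theta_0$ be the map that Lemma B.1 associates with $p_0$.

*Construction of $H_K$.* Fix an integer $m$, depending only on $\beta$, such that $K^{-m/2}\le\delta_K$. Put $k=\lfloor K/(2m)\rfloor$ and $\psi^0=S_k\mathcal E\theta_0$, and define
$$
\psi_i=\psi^0_i-\psi_i^0|_{x_i=0}\cos\frac{\pi x_i}2-\big(\psi^0_i|_{x_i=1}-1\big)\sin\frac{\pi x_i}2 .
$$
Then $\psi\in\mathcal T_k$ is face-preserving and bounded in $\mathcal C^{1+\beta}$. Since $\theta_0$ is face-preserving, the coefficients of the two corrections are restrictions of $\psi^0_i-\theta_{0,i}$ to faces. Thus (S2) gives $|\psi-\theta_0|\precsim K^{-1-\beta}$ and $\|\nabla\psi-\nabla\theta_0\|\precsim K^{-\beta}$ on $Q$.

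Let $\bar\psi=S_{\lfloor\sqrt k\rfloor}\psi$, so that $\|\psi-\bar\psi\|_\infty\precsim K^{-1/2}$. By Taylor's theorem,
$$
\Phi\circ\psi=\sum_{|\gamma|<m}(\partial^\gamma\Phi\circ\bar\psi)\frac{(\psi-\bar\psi)^\gamma}{\gamma!}+O(K^{-m/2}).
$$
Bernstein's inequality and the chain rule give $\|\partial^\gamma\Phi\circ\bar\psi\|_{C^m}\precsim k^{m/2}$. Applying $S_k$ to these factors therefore changes them by $O(K^{-m/2})$. It follows that $\Phi\circ\psi$ is uniformly within $O(\delta_K)$ of $\mathcal T_{mk}$, where $mk\le K/2$. By (S2), $H_K=S_K(\Phi\circ\psi)$ satisfies
$$
\|H_K\|_{(1+\beta)}\precsim1,\qquad\|H_K-\Phi\circ\psi\|_\infty\precsim\delta_K,\qquad\|\nabla(H_K-\Phi\circ\psi)\|_\infty\precsim K^{-\beta}.
$$

*Correction at the boundary.* Suppose $\mu-H_K\in\mathcal U_K$, and put $e=\Phi^{-1}\circ\mu-\psi$. On $Q$ we have $|e|\precsim K^{-1-\beta}$ and $\|\nabla e\|\precsim K^{-\beta}$. On $\partial Q$ we have $|e|\precsim\delta_K$. The map
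$$
\theta_i=\psi_i+e_i-(1-x_i)\,e_i|_{x_i=0}-x_i\,e_i|_{x_i=1}
$$
is face-preserving, and on $Q$ it satisfies
$$
|\Phi\circ\theta-\mu|\precsim\delta_K,\qquad|\theta-\theta_0|\precsim K^{-1-\beta},\qquad\|\nabla\theta-\nabla\theta_0\|\precsim K^{-\beta}.
$$

We check that $\theta$ is a bijection of $Q$. It is injective because $\theta_0$ is bi-Lipschitz and $Q$ is convex. Since $\theta_0^{-1}$ is Lipschitz and face-preserving, $\theta_{0,i}(x)\succsim x_i$, whereas $|\theta_i(x)-\theta_{0,i}(x)|\precsim K^{-\beta}x_i$. Hence $\theta_i\ge0$, and likewise $\theta_i\le1$. Finally, the image of any continuous face-preserving map contains $Q$, by the Poincaré–Miranda theorem.

*The divergences.* The density $g$ of $\Phi(\theta(\eta))$ is therefore supported on $\Omega$. Since $p_0$ is Hölder of order $\beta/(1+\beta)$ and $(p_0\circ\theta_0)\det\nabla\theta_0=1$,
$$
\frac{f_0}{g}\big(\Phi(\theta(x))\big)=p_0(\theta(x))\det\nabla\theta(x)=1+O(K^{-\beta}).
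$$
Convolution does not increase $h$. So (A.1) and (A.2) give
$$
h(f_0,f_{\mu,\sigma})\le h(f_0,\phi_\sigma*f_0)+h(f_0,g)+h(f_{\Phi\circ\theta,\sigma},f_{\mu,\sigma})\precsim K^{-\beta}.
$$

For $y\in\Omega$, the event $|\Phi(\theta(\eta))-y|\le\sigma$ has probability $\succsim\sigma^d$ by (S5), and it implies $|\mu(\eta)-y|\le2\sigma$. Thus $z=(f_{\mu,\sigma}/f_0)^{1/2}$ is bounded away from zero on $\Omega$. For such $z$, we have $\log^2z\precsim(z-1)^2$ and $-\log z\le1-z+C(z-1)^2$. Integrating against $f_0$ gives $D+V\precsim h^2\precsim K^{-2\beta}$. ∎

### A.3 Proof of Proposition 3.1

*The prior P1′.* The event that the truncation level equals $K$ and $\alpha\in[\beta,\beta+1/\log K]$ has probability at least $e^{-CK^d}$. Fix such an $\alpha$, and let $Z$ be the process (3.1). For $|k|_\infty\le K$ we have $w_k(K,\alpha)\asymp w_k(K,\beta)$.

By (S2), the squared coefficients of $H_K$ with $|k|_\infty>2^j$ sum to $O(2^{-2j(1+\beta)})$. With $J=\lceil\log_2K\rceil$, this gives
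$$
\|H_K\|^2_{\mathbb H}\precsim K^d\sum_{j=0}^J2^{-2j\beta}\big(1+2^{4j\beta}K^{-2\beta}\big)\precsim K^d .
$$

Write $Z=\sum_{j=0}^JZ_j$, where $Z_0$ contains the frequencies $|k|_\infty\le1$ and $Z_j$ contains those with $2^{j-1}<|k|_\infty\le2^j$. Each coordinate of $Z_j(x)$ has standard deviation at most a constant times
$$
2^{-j}(4^j/K)^{-\beta}=K^{-1-\beta}(K/2^j)^{1+2\beta}.
$$
Each coordinate of $Z(x)$ has bounded variance. For a small constant $c'$, impose the following bounds coordinatewise:

- $|Z_j|\le c'K^{-1-\beta}\,2^j/K$ on a grid of $O(2^{jd})$ points, for each $j$;
- $|Z|\le c'\delta_K$ on a grid of $O(K^{d-1})$ points in each of the subtori $\{x_i=0\}$ and $\{x_i=1\}$.

By (S2), these bounds imply $Z\in\mathcal U_K$. Šidák's inequality gives
$$
-\log\mathbb P(Z\in\mathcal U_K)\precsim\sum_{j=0}^J2^{jd}\log\frac{4K}{2^j}+K^{d-1}\log K\precsim K^d .
$$
The shift inequality in (S3) completes this case.

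*The prior P1.* Given $A=a$, each coordinate of $\mu$ has the law of the entire function
$$
W(z)=e^{-a^2z\cdot z}\sum_\gamma\xi_\gamma(\sqrt2az)^\gamma/\sqrt{\gamma!},
$$
where the $\xi_\gamma$ are independent standard normal variables. It satisfies $\mathbb E|W(z)|^2=\exp(4a^2|\mathrm{Im}\,z|^2)$. Expand $W(x+\rho\zeta)=\sum_\gamma c_\gamma\zeta^\gamma$ about a real point $x$. The $c_\gamma$ are real and jointly Gaussian, and Parseval's identity on $|\zeta_1|=\dots=|\zeta_d|=1$ gives
$$
\mathbb Ec_\gamma^2\le\exp(4da^2\rho^2). \tag{A.3}
$$

Take a compactly supported smooth function equal to $1$ near $Q$, and cut off its Fourier transform smoothly at frequency $K$. The resulting function $\chi_K$ is bounded in the Sobolev space $H^1(\mathbb R^d)$. Also, $\|\chi_K-1\|_{C^1(Q)}$ decays faster than any power of $K$. Hence $\tilde H=\chi_KH_K$ is bounded in $H^1(\mathbb R^d)$, has spectrum in $\{|\omega|\le C_0K\}$ for a constant $C_0\ge1$, and satisfies $\tilde H-H_K\in\frac12\mathcal U_K$.

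Let $a_K=C_0K/\sqrt{\log K}$ and $a\in[a_K,2a_K]$. This range has prior mass at least $\exp\{-CK^d(\log K)^{q-d/2}\}$. The inequality $e^{|\omega|^2/(4a^2)}\le1+|\omega|^2$ holds at $|\omega|=0$ and at $|\omega|=C_0K$, and hence in between, by convexity in $|\omega|^2$. The spectral description of $\mathbb H$ (van der Vaart and van Zanten, 2009, Lemma 4.1) gives
$$
\|\tilde H\|_{\mathbb H}^2\precsim a^d\int|\widehat{\tilde H}(\omega)|^2e^{|\omega|^2/(4a^2)}\,d\omega\precsim K^d .
$$

Cover $Q$ by $O(\rho^{-d})$ cubes of side $\rho=(\log K)/K$, and expand about their centers. For a large constant $m$, the bounds $|c_\gamma|\le K^{-m}(3/2)^{|\gamma|}$, for all cubes, coordinates and $\gamma$, imply $\mu\in\frac12\mathcal U_K$. By (A.3), the standard deviations are at most $K^C$. For each cube, $O(\log^dK)$ of these events have probability at least $K^{-C'}$ each, and the product of the remaining probabilities is at least $1/2$. By Šidák's inequality,
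$$
-\log\mathbb P(\mu\in\tfrac12\mathcal U_K\mid A=a)\precsim\rho^{-d}\log^{d+1}K=K^d\log K .
$$
Shifting by $\tilde H$ and integrating over $a$ completes the proof. ∎

### A.4 Proof of Proposition 3.2

Put $N_n=n\epsilon_n^2$. For a set $\mathcal G$ of densities, let $\mathcal H(r,\mathcal G)$ be the logarithm of the largest size of an $r/2$-separated subset of $\{f\in\mathcal G:h(f,f_0)\le2r\}$. We construct sets $B_n$ with two properties.

**(a)** $\Pi_\mu(B_n^c)\le e^{-4N_n}$, and $\|\mu\|_{C^2(Q)}\le n^C$ on $B_n$.

**(b)** For each fixed $b\ge2$, the set $\mathcal F_n=\{f_{\mu,\sigma}:\mu\in B_n,\ n^{-b}\le\sigma\le n^b\}$ satisfies $\mathcal H(r,\mathcal F_n)\le C_b\,n\bar\epsilon_nr$ for all $r\ge\bar\epsilon_n$.

*These properties suffice.* Cover each shell $\{f\in\mathcal F_n:r\le h(f,f_0)<2r\}$, for $r=2^jM\bar\epsilon_n$ and $j\ge0$, by at most $\exp(C_bnr^2/M)$ balls of radius $r/2$ centered in the shell. Take the maximum of the tests in (S4). For large $M$, its type I error tends to zero. Its type II error is at most $e^{-c_0M^2n\bar\epsilon_n^2}$ on $\{f\in\mathcal F_n:h(f,f_0)\ge M\bar\epsilon_n\}$.

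To cover all values of $\sigma$, apply this test to $Y_i+s\xi_i$, where $s=n^{-b}$ and the $\xi_i$ are independent standard normal vectors. Reject also if some $Y_i\notin\Omega$. Choose $b$ so large that Lemma B.3 applies and $n\|\phi_s*f_0-f_0\|_1\to0$, which (A.2) allows. The type I error still tends to zero.

Now let $\mu\in B_n$ and $h(f_{\mu,\sigma},f_0)>2M\bar\epsilon_n$. If $\sigma>n$, then $f_{\mu,\sigma}$ gives $\Omega$ mass at most $1/2$, so the type II error is at most $2^{-n}$. If $\sigma\le n$, the perturbed observations have density $f_{\mu,\sigma'}\in\mathcal F_n$ with $\sigma'^2=\sigma^2+s^2$. By Lemma B.3, $h(f_{\mu,\sigma'},f_0)\ge M\bar\epsilon_n$. In both cases the error is at most $e^{-4N_n}$ for large $M$. The evidence bound in (S4) and property (a) now give contraction.

*The sieve under P1.* Put $\bar a=(CN_n/\ell^q)^{1/d}$. For large $C$, $\mathbb P(A>\bar a)\le e^{-5N_n}$. Cover $Q$ by $O(\rho^{-d})$ cubes of side $\rho=\sqrt\ell/\bar a$. Let $B_n$ consist of the entire maps whose expansions about the centers, as in §A.3, satisfy $|c_\gamma|\le n^{2d+1}(3/2)^{|\gamma|}$.

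Given $A\le\bar a$, (A.3) bounds each standard deviation by $n^{2d}$. A union bound then gives $B_n^c$ conditional probability at most $e^{-n}$. Termwise differentiation bounds the $C^2$ norm, so (a) holds. By Lemma B.4 and (A.1), the Hellinger entropy of $\mathcal F_n$ at scale $1/n$ is
$$
O(\rho^{-d}\ell^{d+1})=O(N_n\ell^{1+d/2-q})=O(n\bar\epsilon_n^2).
$$
This proves (b).

*The sieve under P1′.* Let $K_0=\lfloor(N_n/\ell)^{1/d}\rfloor$ and $B_{n,0}=\{\mu\in\mathcal T_{K_0}:\|\mu\|_2\le n\}$. For $K_0<K\le(20N_n)^{1/d}$, put
$$
\alpha_K=\Big(\frac{K^d}{20N_n}\Big)^{1/2}\in\big[(20\ell)^{-1/2},1\big],\qquad B_{n,K}=\Big\{\mu\in\mathcal T_K:\sum_kw_k(K,\alpha_K)|\mu_k|^2\le\ell^2\Big\}.
$$
Let $B_n$ be the union of $B_{n,0}$ and these sets. Its $C^2$ norms are polynomially bounded.

For $j\ge2$, $\mathbb P(K=j\mid\alpha)\le\exp\{-(1+\alpha^{-2})j^d/2\}$. Therefore the event $\{K\ge2,\ (1+\alpha^{-2})K^d>20N_n\}$ has probability at most $4e^{-5N_n}$. Outside it, either $K\le K_0$, or else $K^d\le20N_n$ and $\alpha\ge\alpha_K$.

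Given such $(K,\alpha)$, the variable $K^d\sum_kw_k(K,\alpha)|\mu_k|^2$ is chi-squared with $m=O(N_n)$ degrees of freedom. The weights are at least $1$ and increase with $\alpha$. So $\mu\notin B_n$ forces this variable to exceed $\min(n^2,\ell N_n)$. The bound $\mathbb P(\chi^2_m>x)\le2^{m/2}e^{-x/4}$ proves (a).

Discretize $\sigma$ and the coefficients, and use (A.1). At scale $1/n$, the part of $\mathcal F_n$ coming from $B_{n,0}$ has entropy $O(N_n)$, and all of $\mathcal F_n$ has entropy $O(N_n\ell)$. The second bound proves (b) for $r\ge\epsilon_n\ell$. For smaller $r$, property (b) follows from the first bound and the next lemma, since there are only $O(N_n)$ values of $K$. ∎

**Lemma A.1.** *Let $\mathcal F_{n,K}=\{f_{\mu,\sigma}:\mu\in B_{n,K},\ n^{-b}\le\sigma\le n^b\}$. Uniformly in $K_0<K\le(20N_n)^{1/d}$ and $\epsilon_n\le r\le\epsilon_n\ell$, we have $\mathcal H(r,\mathcal F_{n,K})\precsim N_n$.*

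*Proof.* We consider only pairs $(\mu,\sigma)$ with $h(f_{\mu,\sigma},f_0)\le2r$. Set
$$
R=\ell^{d+2},\quad\tau=R^{-d},\quad\rho=\frac{\tau}{R^2K},\quad\sigma_0=\frac{\tau\rho}{\ell},\quad T=K^{\alpha_K/3},\quad\delta=n^{-b-6}.
$$
Since $\log K\succsim\ell$, we have $\log T\succsim\sqrt\ell$. Thus $T$ eventually exceeds every fixed power of $\ell$, uniformly in $K$.

**Step 1: there are few bad cells.** Divide $Q$ into $K^d$ closed cubic cells. For a cell $I$, let $I^+=\{z\in\mathbb C^d:\operatorname{dist}(z,I)\le2/K\}$. Every trigonometric polynomial $v$ of degree at most $K$ satisfies the Plancherel–Pólya inequality
$$
\sum_I\sup_{I^+}|v|^2\precsim K^{2d}\int_{|y|\le3/K}\|v(\cdot+iy)\|_2^2\,dy\precsim K^d\|v\|_2^2 . \tag{A.4}
$$
The first bound is the submean inequality on complex balls of radius $1/K$. The second follows from Parseval's identity.

Let $\mu^{\rm hi}$ be the part of $\mu$ with $|k|_\infty>K/\ell$. The definition of $B_{n,K}$ gives
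$$
\|\nabla\mu\|_2\precsim\ell,\qquad\|\mu^{\rm hi}\|_2\le\ell\,(K/\ell)^{-1}(K/\ell^2)^{-\alpha_K}\le\ell^4K^{-1}T^{-3}.
$$
Call $I$ *regular* if $\|\nabla\mu\|\le R$ and $|\mu^{\rm hi}|\le K^{-1}T^{-2}$ on $I^+$. By (A.4), the fraction of irregular cells is $O(\ell^2R^{-2}+\ell^8T^{-2})$. Within complex distance $1/K$ of a regular cell, Cauchy's estimate gives $\|\nabla^2\mu\|\precsim RK$.

Call a regular cell *degenerate* if $\sigma\le\sigma_0$ and $s_{\min}(\nabla\mu)<\tau$ at some point of the cell. Suppose there are $n_{\rm deg}$ such cells. In each, choose a subcube of side $\rho$ containing such a point. Let $E$ be the union of the $\tau\rho$-neighborhoods of the images of these subcubes. Lemma B.2 gives
$$
\int_Ef_0\precsim n_{\rm deg}R^{d-1}\tau\rho^d=n_{\rm deg}\rho^d/R .
$$
On the other hand, $\int_Ef_{\mu,\sigma}\ge n_{\rm deg}\rho^d\,\mathbb P(|\xi|\le\ell)\ge n_{\rm deg}\rho^d/2$. The two integrals differ by at most $h(f_{\mu,\sigma},f_0)\le2\epsilon_n\ell$. Therefore
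$$
n_{\rm deg}/K^d\precsim\epsilon_n\ell R^{d(d+2)},
$$
which is polynomially small in $n$.

Call a cell *bad* if it is irregular, is degenerate, or touches $\partial Q$. Call it *good* otherwise. We have shown that at most $K^d\ell^{-d-1}$ cells are bad.

**Step 2: a partition with small entropy.** We partition the pairs $(\mu,\sigma)$ into $\exp\{O(K^d)\}$ classes. Any two pairs in a class will have the same bad cells and will satisfy
$$
|\sigma-\sigma'|\le\delta,\qquad\sum_{|k|_\infty\le K/\ell}|\mu_k-\mu'_k|\le\delta,\qquad|\mu-\mu'|\le\delta\ \text{ on every bad cell}.
$$
There are at most $2^{K^d}$ choices of bad cells. The first two requirements cost entropy $O(\ell)$ and $O((K/\ell)^d\ell)$. For the third, $\mu$ is polynomially bounded on the polydisc of radius $1/K$ about each cell center. By Cauchy's estimates and Lemma B.4, each bad cell costs $O(\ell^{d+1})$. The total is $O(K^d)$.

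Fix a class and a member $(\mu^*,\sigma^*)$. Let $G$ be the union of the good cells. In the complexification of $\mathcal T_K$, consider the open, convex and balanced set
$$
\mathcal O=\Big\{v:\ \sup_{I^+}|v|<\frac4{KT}\ \text{ for every good cell }I\Big\}.
$$
For any member $(\mu,\sigma)$ of the class, $u=\mu-\mu^*$ satisfies $|u|\le2K^{-1}T^{-2}+C\delta$ on every good $I^+$. Hence $Tu\in\mathcal O$.

In Steps 3 and 4 we construct a function $F(v,y)$, holomorphic in $v\in\mathcal O$ and real for real $v$, such that
$$
F(0,y)>0,\qquad\int F(0,y)\,dy\le1,\qquad|F(v,y)-F(0,y)|\le\tfrac12F(0,y), \tag{A.5}
$$
and such that, for every member of the class,
$$
\|F(\mu-\mu^*,\cdot)-f_{\mu,\sigma}\|_1\precsim n^{-4}. \tag{A.6}
$$
It will have the form
$$
F(v,y)=\int_{Q\setminus G}\phi_{\sigma^*}(y-\mu^*(x))\,dx+F_G(v,y).
$$
The first term is positive because the boundary cells are bad. Replacing $\sigma$ by $\sigma^*$, and replacing $\mu$ by $\mu^*$ on $Q\setminus G$, changes $f_{\mu,\sigma}$ by $O(\delta n^b)$ in $L^1$. For (A.6), it is thus enough to compare $F_G(u,y)$ with $\int_G\phi_{\sigma^*}(y-\mu(x))\,dx$.

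**Step 3: the case $\sigma^*>\sigma_0$.** Extend $\phi_{\sigma^*}$ holomorphically, and set
$$
F_G(v,y)=\int_G\phi_{\sigma^*}(y-\mu^*(x)-v(x))\,\mathbf 1\{|y-\mu^*(x)|\le\sigma^*\ell\}\,dx .
$$
On $G$ we have $|v|/\sigma^*\le4\ell R^{2d+2}/T=o(1/\ell)$. Uniformly for $|z|\le\sigma^*\ell$, it follows that
$$
\frac{\phi_{\sigma^*}(z-v)}{\phi_{\sigma^*}(z)}=\exp\Big(\frac{2z\cdot v-v\cdot v}{2\sigma^{*2}}\Big)=1+o(1).
$$
This proves (A.5). At $v=u$, the indicator removes mass at most $\mathbb P(|\xi|>\ell-1)\precsim n^{-4}$. This proves (A.6).

**Step 4: the case $\sigma^*\le\sigma_0$.** Now $\Gamma_x=\nabla\mu^*(x)$ satisfies $\|\Gamma_x^{-1}\|\le1/\tau$ for all $x\in G$. Let $B(x,t)$ denote a closed complex ball. For $x\in G$, $v\in\mathcal O$ and $z\in B(x,2\rho)$, Cauchy's estimates give
$$
\|\Gamma_x^{-1}\nabla(\mu^*+v)(z)-I_d\|\precsim\tau^{-1}(RK\rho+T^{-1})\precsim R^{-1}. \tag{A.7}
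$$
Consequently,
$$
|(\mu^*+v)(z)-(\mu^*+v)(z')|\ge\tfrac\tau2|z-z'|\qquad\text{for }z,z'\in B(x,2\rho). \tag{A.8}
$$
Suppose $|\omega-\mu^*(x)|\le\tau\rho/4$. The map $z\mapsto z-\Gamma_x^{-1}\{(\mu^*+v)(z)-\omega\}$ moves $x$ by at most $\rho/2$ and is $\frac12$-Lipschitz on $B(x,\rho)$. Hence
$$
(\mu^*+v)(z)=\omega\quad\text{has exactly one solution }z\in B(x,\rho). \tag{A.9}
$$
The solution is the uniform limit of the iterates starting at $x$. So it is holomorphic in $v$, and it is real when $v$ and $\omega$ are real.

Let $\Psi_v(x)$ be the solution for $\omega=\mu^*(x)$, and define
$$
J_v(x)=\frac{\det\Gamma_x}{\det\nabla(\mu^*+v)(\Psi_v(x))},\qquad F_G(v,y)=\int_G\phi_{\sigma^*}(y-\mu^*(x))\,J_v(x)\,dx .
$$
Then $J_0=1$, and $J_v=1+O(1/R)$ by (A.7). This proves (A.5).

Now take $v=u$ and write $\Psi=\Psi_u$, so that $\mu\circ\Psi=\mu^*$ on $G$. Good cells are at distance at least $1/K$ from $\partial Q$, so $\Psi(G)\subset Q$. If $\Psi(x)=\Psi(x')$, then $|x-x'|\le2\rho$ and $\mu^*(x)=\mu^*(x')$. Thus $x=x'$ by (A.8). By the inverse function theorem and (A.8), $\Psi$ is locally the restriction of a smooth map with Jacobian determinant $J_u$. Changing variables gives
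$$
F_G(u,y)=\int_{\Psi(G)}\phi_{\sigma^*}(y-\mu(z))\,dz .
$$
It remains to bound the volume of $\Psi(G)\triangle G$. We use the fact that $|u|\le\delta$ on $Q\setminus G$.

- Suppose $z=\Psi(x)\notin G$. Then $|\mu^*(z)-\mu^*(x)|=|u(z)|\le\delta$, and (A.8) gives $|z-x|\le2\delta/\tau$.
- Suppose $z\in G\setminus\Psi(G)$. Apply (A.9) with center $z$, $v=0$ and $\omega=\mu(z)$. This gives a real $x\in B(z,\rho)$ with $\mu^*(x)=\mu(z)$. If $x$ were in $G$, uniqueness would give $z=\Psi(x)$. So $x\in Q\setminus G$ and $|\mu(x)-\mu(z)|=|u(x)|\le\delta$. Again (A.8) gives $|z-x|\le2\delta/\tau$.

In both cases exactly one of $x,z$ lies in $G$, so $z$ is within $2\delta/\tau$ of a cell boundary. Such points have total volume $O(K\delta/\tau)=O(n^{-4})$. This proves (A.6).

**Step 5: polynomial approximation.** By (A.5), the principal square root of $F(v,y)$ is holomorphic on $\mathcal O$ and bounded in modulus by $2\sqrt{F(0,y)}$. Write its expansion into homogeneous polynomials as $\sum_jP_j(v)(y)$. Cauchy's estimate along $t\mapsto tv$ gives $|P_j(v)(y)|\le2\sqrt{F(0,y)}$ for $v\in\mathcal O$. In particular, $P_j$ is a homogeneous polynomial map of degree $j$ from $\mathcal T_K$ to real $L^2(\mathbb R^d)$.

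Since $Tu\in\mathcal O$, we have $\|P_j(u)\|_2\le2T^{-j}$. Take $m=\lceil2\ell/\log T\rceil\precsim1/\alpha_K$ and $P=\sum_{j\le m}P_j$. Together with (A.6), this gives
$$
\big\|\sqrt{f_{\mu,\sigma}}-P(\mu-\mu^*)\big\|_2\precsim n^{-2}
$$
throughout the class.

An $r/2$-separated family of densities in the class therefore yields an $r/4$-separated subset of $P(\mathcal T_K)$ within distance $3r$ of $\sqrt{f_0}$. By Lemma B.5, its log-cardinality is $O(K^d\log(2m))$. Summing over the classes,
$$
\mathcal H(r,\mathcal F_{n,K})\precsim K^d\log(2/\alpha_K)=20N_n\,\alpha_K^2\log(2/\alpha_K)\precsim N_n .\qquad∎
$$

### A.5 Proofs of Theorems 3.1, 3.2 and 3.3

*Theorems 3.1 and 3.2.* Take $K=\lceil n^{1/(2\beta+d)}\rceil$ under P1′, and $K=\lceil(n/\ell^\kappa)^{1/(2\beta+d)}\rceil$ under P1. Under P2′, $-\log\Pi_\sigma[\sigma_K,2\sigma_K]\precsim\log K$. Propositions 2.1 and 3.1 give (3.2) with $\epsilon_n=CK^{-\beta}$ for a large constant $C$. Proposition 3.2 gives the stated rates.

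*Theorem 3.3.* For small $s$, an inverse-gamma prior satisfies $\Pi_\sigma[s,2s]\ge e^{-C/s}$ and $\Pi_\sigma(0,s]\le e^{-c_1/s}$. If $\beta\le d/2$, then $1/\sigma_K\le K^d$, and the preceding argument applies unchanged. This proves (i).

If $\beta>d/2$, take $K=\lceil n^{1/(4\beta)}\rceil$. Then $1/\sigma_K\asymp\sqrt n$ and $K^d\ell^\kappa=o(\sqrt n)$. So (3.2) holds with $\epsilon_n=Cn^{-1/4}$ under either prior on $\mu$. Proposition 3.2 gives the upper bound under P1′.

For the lower bound we use the prior mass comparison of Castillo (2008). By Lemma B.6, $h(f_{\mu,\sigma},f_0)\le cn^{-1/4}$ implies $\sigma\le C'c^2n^{-1/2}$. This event has prior mass at most $\exp\{-c_1\sqrt n/(C'c^2)\}$, which is at most $e^{-4n\epsilon_n^2}$ for small $c$. By (S4), its expected posterior mass tends to zero. ∎

## B Auxiliary results

The first lemma adapts the construction of Dacorogna and Moser (1990) to the cube and to all $\beta>0$. The Knothe–Rosenblatt map alone does not suffice, because it does not gain a derivative in every direction.

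**Lemma B.1.** *Let $p_0$ be a probability density on $Q$ with $\log p_0\in\mathcal C^\beta$. There is a bi-Lipschitz bijection $\theta_0\in\mathcal C^{1+\beta}$ of $Q$ such that $\theta_0$ and its inverse are face-preserving and $(p_0\circ\theta_0)\det\nabla\theta_0=1$. Its norm and bi-Lipschitz constants are bounded in terms of $d$, $\beta$ and $\|\log p_0\|_{(\beta)}$.*

*Proof.* Bi-Lipschitz bijections of $Q$ in $\mathcal C^{1+\beta}$ are closed under composition and inversion, with corresponding bounds. This is classical for non-integer $\beta$. For integer $\beta$, the maps and their inverses lie in $C^{\beta+1/2}$. Right composition with them is bounded on $C^{\beta\pm1/2}$, and hence on $\mathcal C^\beta$ by (S1). The chain rule then gives the claim.

For a function $\omega$ on $Q$, let $\bar\omega_i$ be its average over $x_{i+1},\dots,x_d$. Thus $\bar\omega_d=\omega$ and $\bar\omega_0=\int\omega$.

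*The linear equation.* Given $w\in\mathcal C^s(Q)$, define
$$
v=-\nabla(1-\Delta)^{-1}\mathcal Ew,\qquad v_i'=v_i-(1-x_i)v_i|_{x_i=0}-x_iv_i|_{x_i=1}.
$$
The residual
$$
\omega=w-\operatorname{div}v'=(1-\Delta)^{-1}\mathcal Ew-\sum_i\big(v_i|_{x_i=0}-v_i|_{x_i=1}\big)
$$
belongs to $\mathcal C^{s+1}$, and $\int\omega=\int w$. Put
$$
(\mathcal Rw)_i=v'_i+\int_0^{x_i}(\bar\omega_i-\bar\omega_{i-1})\,dx_i .
$$
The linear map $\mathcal R$ is bounded from $\mathcal C^s$ to $\mathcal C^{s+1}$ for every $s>0$. Moreover, $\operatorname{div}\mathcal Rw=w-\int w$, and $(\mathcal Rw)_i=0$ when $x_i\in\{0,1\}$.

*Densities close to one.* Let $\beta'=\min(\beta,1)/2$. Suppose $g\in\mathcal C^\beta$, $\int g=0$ and $\|g\|_{(\beta')}\le c_*$, where $c_*$ is small. The polynomial $\mathcal N(X)=\det(I_d+X)-1-\operatorname{tr}X$ has no terms of degree below two. So $w\mapsto g-\mathcal N(\nabla\mathcal Rw)$ is a contraction of the ball $\|w\|_{(\beta')}\le2c_*$. On this ball, the product inequality in (S1) gives
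$$
\|\mathcal N(\nabla\mathcal Rw)\|_{(\beta)}\le Cc_*\|w\|_{(\beta)}\le\tfrac12\|w\|_{(\beta)}.
$$
The iterates starting at zero have $\mathcal C^\beta$ norm at most $2\|g\|_{(\beta)}$. Their uniform limit $w$ therefore satisfies $\|w\|_{(\beta)}\precsim\|g\|_{(\beta)}$.

The map $U=\mathrm{id}+\mathcal Rw$ is face-preserving, and $\|\nabla U-I_d\|\le1/2$. So $U$ is bi-Lipschitz, and $U_i$ increases strictly from $0$ to $1$ in $x_i$. By the Poincaré–Miranda theorem, $U(Q)=Q$. The fixed point equation gives $\det\nabla U=1+g-\int w$. Integrating over $Q$ shows that $\int w=0$.

*General densities.* Let $p_1$ be the multiple of $\exp(S_{K_1}\mathcal E\log p_0)$ with $\int p_0/p_1=1$. By (S2), for a large constant $K_1$ the preceding step applies to $g=p_0/p_1-1$. It gives a map $U$ with $\det\nabla U=p_0/p_1$. Then $\omega=p_1\circ U^{-1}$ is a positive probability density in $\mathcal C^{1+\beta}$. Its Knothe–Rosenblatt map
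$$
U'_i=\int_0^{x_i}\bar\omega_i\,dx_i\Big/\bar\omega_{i-1}
$$
is a face-preserving bi-Lipschitz bijection of $Q$ in $\mathcal C^{1+\beta}$, with Jacobian determinant $\omega$. Hence $\det\nabla(U'\circ U)=p_0$. Both $U_i$ and $U'_i$ are strictly increasing in $x_i$, so the inverses are face-preserving too. Take $\theta_0=(U'\circ U)^{-1}$. ∎

**Lemma B.2.** *Let $0<\tau\le\Lambda$. Suppose that on a cube of side $\rho$ we have $\|\nabla\mu\|\le\Lambda$ and $\|\nabla^2\mu\|\le\tau/\rho$, and that $s_{\min}(\nabla\mu)\le2\tau$ at some point of the cube. Then the $\tau\rho$-neighborhood of the image of the cube has volume $O(\Lambda^{d-1}\tau\rho^d)$.*

*Proof.* The affine Taylor approximation at that point has error $O(\tau\rho)$. By the singular value decomposition, the neighborhood lies in a box with one side of length $O(\tau\rho)$ and the others of length $O(\Lambda\rho)$. ∎

**Lemma B.3.** *Fix $C$. For every sufficiently large constant $b$, all $\mu$ with $\|\mu\|_{C^2(Q)}\le n^C$ and all $\sigma>0$ satisfy*
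$$
h(f_{\mu,\sigma},f_0)\le h(f_{\mu,\sigma'},f_0)+O(1/n),\qquad\text{where }\sigma'^2=\sigma^2+n^{-2b}.
$$

*Proof.* Let $\Lambda\ge n$ be an integer power of $n$ that bounds the first two derivatives of $\mu$. Put $\tau=\Lambda^{-d-3}$ and $\rho=\tau/\Lambda$, and suppose $s=n^{-b}\le\tau^2\Lambda^{-5}$. If $\sigma\ge ns$, the claim follows from (A.1). So assume $\sigma<ns$.

Let $\chi=\min\{1,(s_{\min}(\nabla\mu)/\tau-1)_+\}$. Let $\nu_1$ and $\nu_2$ be the images under $\mu$ of $\chi\,dx$ and $(1-\chi)\,dx$. The matrix field $\chi(\nabla\mu)^{-\top}$, set to zero where $\chi=0$, is bounded by $1/\tau$ and has Lipschitz constant $O(\Lambda/\tau^2)$. For $\zeta\in C^1_c(\mathbb R^d)$, integration by parts on $Q$, in the manner of Malliavin calculus, gives
$$
\Big|\int\nabla\zeta\,d\nu_1\Big|=\Big|\int_Q\chi(\nabla\mu)^{-\top}\nabla(\zeta\circ\mu)\,dx\Big|\precsim\Lambda\tau^{-2}\|\zeta\|_\infty .
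$$
So $\nu_1$ has a density of variation $O(\Lambda\tau^{-2})$. It follows that
$$
\|\phi_{\sigma'}*\nu_1-\phi_\sigma*\nu_1\|_1\le\|\phi_s*\nu_1-\nu_1\|_1\precsim s\Lambda\tau^{-2}\le n^{-4}.
$$

Divide $Q$ into cubes of side $\rho$, and apply Lemma B.2 to those that meet $\{\chi<1\}$. The $\tau\rho$-neighborhood $E$ of the support of $\nu_2$ then has volume $O(\Lambda^{d-1}\tau)=O(n^{-4})$. Since $\sigma'\le2ns\le\tau\rho/\ell$, the mass of $\phi_{\sigma'}*\nu_2$ outside $E$ is also $O(n^{-4})$. The Cauchy–Schwarz inequality on $E$ and on $E^c$ gives $\int\sqrt{f_0\,(\phi_{\sigma'}*\nu_2)}\precsim n^{-2}$. Therefore
$$
\int\sqrt{f_0f_{\mu,\sigma'}}\le\int\sqrt{f_0\,(\phi_\sigma*\nu_1)}+O(n^{-2})\le\int\sqrt{f_0f_{\mu,\sigma}}+O(n^{-2}).
$$
The claim follows from $h^2(f,g)=2-2\int\sqrt{fg}$. ∎

**Lemma B.4.** *Fix $C,C'>0$. The power series $\sum_\gamma c_\gamma\zeta^\gamma$ with $|c_\gamma|\le n^C(3/2)^{|\gamma|}$ have entropy $O(\ell^{d+1})$ at scale $n^{-C'}$ in the supremum norm on $[-1/2,1/2]^d$.*

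*Proof.* Each term is bounded by $n^C(3/4)^{|\gamma|}$, so the series may be truncated at degree $O(\ell)$. Round each of the remaining $O(\ell^d)$ coefficients to a grid with $n^{O(1)}$ points. ∎

The next lemma combines the random separation argument of Dudley (1978) with the sign pattern bound of Warren (1968). Zhang and Kileel (2023) give covering bounds for polynomial images at all scales. Theirs involve the logarithm of the ambient dimension, which we need to avoid.

**Lemma B.5.** *Let $P$ be a polynomial map of degree at most $m$, where $m\ge1$, from $\mathbb R^N$ to a real Hilbert space. An $r/4$-separated subset of its image that lies in a ball of radius $3r$ has log-cardinality at most $CN\log(2m)$, with $C$ universal.*

*Proof.* Translate and rescale so that $r=1$ and the ball is centered at zero. Let $p_1,\dots,p_M$ be the points, with $M\ge2$. Let $X$ be standard Gaussian on their span, and let $X_0\sim N(0,1)$ be independent of $X$. For $i\ne j$, the signs of $\langle X,p_i\rangle+X_0$ and $\langle X,p_j\rangle+X_0$ differ with probability $\vartheta/\pi$. Here $\vartheta$ is the angle between $(p_i,1)$ and $(p_j,1)$. These vectors have length at most $\sqrt{10}$ and span area at least $|p_i-p_j|$, so $\sin\vartheta\ge1/40$.

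By a union bound, there are $s=\max(N,\lceil C\log M\rceil)$ affine functionals that give the points distinct sign vectors in $\{\pm1\}^s$. Composed with $P$, they are polynomials of degree at most $m$ in $N$ variables. Warren's theorem states that $s\ge N$ such polynomials realize at most $(4ems/N)^N$ sign vectors in $\{\pm1\}^s$. Thus $x=(\log M)/N$ satisfies $x\le\log(4em)+\log(2+Cx)$, which implies $x\precsim\log(2m)$. ∎

**Lemma B.6.** *For $f_0\in\mathcal F(\beta,L)$, every probability measure $\nu$ on $\mathbb R^d$ and every $\sigma>0$, we have $h^2(f_0,\phi_\sigma*\nu)\succsim\min(\sigma,1)$.*

*Proof.* Let $X\sim\nu$ be independent of $\xi$, and put $Y=X+\sigma\xi$ and $h=h(f_0,\phi_\sigma*\nu)$. Then $h^2\ge\mathbb P(Y\notin\Omega)$. Since $\Omega$ is bounded, this settles the case $\sigma\ge1$.

Let $\sigma<1$ and $\varrho(y)=\operatorname{dist}(y,\Omega^c)$. We may assume $h^2\le c_1\sigma$ for a small constant $c_1$, since otherwise there is nothing to prove. The square roots of the probabilities that the two laws give to any event differ by at most $h$. So (S5) gives
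$$
\mathbb P(\varrho(Y)\le t)\precsim t\quad\text{for }t\ge\sigma,\qquad\mathbb P(\varrho(Y)\le\sigma)\ge c_2\sigma .
$$
Since $\varrho$ is $1$-Lipschitz, for $j\ge1$ we have
$$
\mathbb P(\varrho(X)\le j\sigma)\le2\,\mathbb P(\varrho(Y)\le(j+C)\sigma)\precsim j\sigma .
$$
For a large constant $J$, it follows that
$$
\mathbb P(\varrho(Y)\le\sigma,\ \varrho(X)>J\sigma)\le C\sigma\sum_{j\ge J}(j+1)\,\mathbb P(|\xi|\ge j-1)\le c_2\sigma/2 .
$$
Hence $\mathbb P(\varrho(X)\le J\sigma)\ge c_2\sigma/2$. On this event, (S5) shows that $\Omega^c$ has volume $\succsim\sigma^d$ within distance $(J+1)\sigma$ of $X$, so $\mathbb P(Y\notin\Omega\mid X)\succsim1$. We conclude that $h^2\succsim\sigma$. ∎
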